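# Shapley Importance over All Positive Relational ML Pipelines in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

### With a Complete Classification of Exact Computation

## Abstract

To debug a machine learning (ML) application, one wants to know which input tuples help the model and which harm it. Karlaš et al. measure this by Shapley values over a positive relational query followed by a $K$-nearest-neighbor (KNN) classifier. They prove that these values are computable in polynomial time if the pipeline has small additive decision diagrams. For a one-to-many join on $N$ tuples, their bound is $O(N^4)$ per value.

We strengthen this theorem in three ways. First, for *every* fixed positive relational query, a randomized algorithm estimates *all* values with *total* error $\varepsilon$ in time $\tilde O(K^3(N+M)/\varepsilon^2)$, where $M$ is the size of the provenance. It needs no diagram and allows any number of labels. Second, for provenance of bounded treewidth, with $K$ and the labels fixed, a deterministic algorithm takes near-linear time with only polylogarithmic dependence on $1/\varepsilon$. This covers the map, fork and one-to-many join pipelines of Karlaš et al. Third, we classify all join–union patterns without deduplication, including self-joins. Either the second algorithm applies, or exact computation is #P-hard.

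## 1 Introduction

Training examples are rarely stored in the form in which a model sees them. They are assembled by joining tables, filtering records and generating augmented copies. Errors must be repaired in the source tables, so that is where importance should be measured.

***Shapley-based Data Importance.*** The Shapley value scores a tuple by its expected contribution when the data arrive in random order [6]. For a KNN model trained directly on the tuples, all values can often be computed in near-linear time [2, 4]. These algorithms rely on each tuple contributing exactly one training example.

***Data Importance over Pipelines.*** After a join, one tuple can support many examples, and one example can require several tuples. Karlaš et al. [1] handle such dependencies with additive decision diagrams (ADDs). Their main theorem says nothing about pipelines without small diagrams, and its running time for joins is far from linear. We therefore ask:

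> *For which pipelines can all input tuples be valued in about the time it takes to read the provenance?*

***Technical Contributions.***

**The first contribution** (Theorem 4.1) answers: for all positive relational pipelines, if the time may depend polynomially on the inverse error. The error is summed over all $N$ tuples.

**The second contribution** (Theorem 4.2) is a deterministic high-precision algorithm. It applies to every pipeline covered by [1], and in polynomial time to some pipelines with no polynomial-size ADD.

**The third contribution** (Theorem 4.3) is a decidable necessary and sufficient condition for tractable exact computation, assuming $\mathsf{FP}\ne\#\mathsf P$.

The table compares running times per validation tuple, with the query, $K$ and the label set fixed.

| Pipeline | [1]: one exact value | Here: all values, total error $\varepsilon$ | Here: all exact values (arithmetic operations) |
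|---|---|---|---|
| Fork | $O(M^2N^2)$ | $\tilde O(N+M)$ | $\tilde O(N(N+M))$ |
| One-to-many join, $M=O(N)$ | $O(N^4)$ | $\tilde O(N)$ | $\tilde O(N^2)$ |
| Any pattern without a bridge (§4.2) | not classified | $\tilde O(N+M)$ | $\tilde O(N(N+M))$ |
| Any pattern with a bridge | not classified | $\tilde O((N+M)/\varepsilon^2)$, randomized | #P-hard |

## 2 Preliminaries

### 2.1 End-to-end ML Pipelines

**Provenance.** Let $A$ be the set of $N\ge2$ input tuples. We call the outputs of the pipeline *rows*. Each row has a nonempty ordered list of *derivations*, the monomials of its provenance polynomial [11]. A derivation $d$ uses a set $e_d\subseteq A$. A row is *present* in $S\subseteq A$ if $e_d\subseteq S$ for one of its derivations.

Let $M$ be the total number of derivations and $w=\max_d|e_d|\ge1$. For a fixed positive relational query, $w$ is bounded by a constant. Without deduplication, which is the dataframe semantics of [1], each row has one derivation.

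The *provenance graph* has vertex set $A$. Two tuples are adjacent if they occur in derivations of the same row.

**Neighborhoods.** Fix a validation tuple. Number the rows $t_1,t_2,\dots$ by decreasing similarity to it, breaking ties in a fixed way. Row $t_j$ has label $y_j\in\mathcal Y$. Let $\mathrm{top}(S)$ consist of the first $K$ rows present in $S$, or all present rows if there are fewer.

The *tally* of a set of rows is its vector of label counts. There are $G=\binom{K+|\mathcal Y|}{K}$ tallies with total at most $K$.

### 2.2 Additive Decision Diagrams

An ADD is an ordered binary decision diagram that tests every tuple once on each root-to-sink path. Its edges carry increments in $\mathbb N^{\mathcal Y}\cup\{\infty\}$. Its value on $S$ is the sum of the increments along the path selected by $S$.

Following [1, §5.2], an *ADD representation* of a pipeline has one diagram for each row $t_j$. Its value is $\infty$ if $t_j$ is absent, and otherwise the tally of the present rows among $t_1,\dots,t_j$. Tallies with total above $K$ may be replaced by $\infty$. We write $s$ for the total number of nodes in these diagrams.

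## 3 Data Importance over ML Pipelines

### 3.1 Formal Problem Definition

**Utilities.** A *neighbor utility* is a function $U(S)=u(\mathrm{top}(S))\in[0,1]$. We assume that $u$ takes $\tilde O(K)$ time to evaluate and returns rationals of polylogarithmic length. A *tally utility* depends only on the tally of $\mathrm{top}(S)$ and is given as a table.

The additive utilities of [1] are weighted sums of tally utilities, one per validation tuple. By linearity, it suffices to treat one validation tuple at a time.

**Shapley Value.** Write $S+i=S\cup\{i\}$ and $S-i=S\setminus\{i\}$. Under the distribution $\mu_p$, each tuple belongs to $S$ independently with probability $p$. By Owen's formula [12], the Shapley value of $i$ is

$$\varphi_i=\int_0^1 g_i(p)\,dp,\qquad g_i(p)=\mathbb E_{S\sim\mu_p}\,[U(S+i)-U(S-i)].\tag{1}$$

**Activity.** Define

$$n_i(S)=|\mathrm{top}(S+i)\setminus\mathrm{top}(S-i)|,\qquad h_i(p)=\mathbb E_{S\sim\mu_p}\,n_i(S),\qquad \psi_i=\int_0^1h_i(p)\,dp.$$

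The *activity* $\psi_i$ is the expected number of rows that enter the neighborhood when $i$ arrives in a random order.

The input lists the derivations and the order of the rows. The *total error* of an output $\hat\varphi$ is $\sum_i|\hat\varphi_i-\varphi_i|$. The notation $\tilde O$ hides polylogarithmic factors in $N,M,K,1/\varepsilon,1/\delta$, and in $G$ and $s$ where these appear. Running times include the bit cost of arithmetic, unless we explicitly count arithmetic operations.

### 3.2 Prior Work and Challenges

Two approaches are available for pipelines with joins.

1. *Compilation.* Theorem 4.1 of [1] gives polynomial time when $s$ and $G$ are polynomial. For each tuple separately, its algorithm enumerates coalition sizes and pairs of boundary rows.
2. *Permutation sampling* [6]. This applies to any pipeline, but can need $\Omega(N)$ permutations for constant total error. For example, if $U(S)=\mathbf 1\{S\ne\emptyset\}$, every value is $1/N$ and each permutation credits one tuple. After $T$ permutations, the total error is at least $1-T/N$.

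A near-linear algorithm must therefore extract information about all tuples from each pass over the provenance.

## 4 The Approach

### 4.1 Overview

**Theorem 4.1 (every pipeline).** *For every pipeline, every neighbor utility and all $\varepsilon,\delta\in(0,1)$, a randomized algorithm runs in time $2^{O(w)}\,\tilde O(K(N+M)/\varepsilon^2)$ and, with probability at least $1-\delta$, satisfies*

$$|\hat\varphi_i-\varphi_i|\le\varepsilon\,\psi_i\qquad\text{for all } i\in A.$$

*Moreover, $\sum_i\psi_i\le Kw(1+\ln N)$. Hence total error $\varepsilon$ is reached in time $2^{O(w)}\,\tilde O(K^3(N+M)/\varepsilon^2)$.*

**Theorem 4.2 (high precision).** *For every tally utility, all Shapley values can be computed deterministically with total error at most $\varepsilon$ in time*

- *(a) $\tilde O(\min\{N,Kw\}\,Gs)$, given an ADD representation with $s$ nodes;*
- *(b) $2^{O(\tau)}\,\tilde O(KG^2(N+M))$, if the provenance graph has treewidth $\tau$.*

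*All exact values can be computed with $O(NGs)$ and $2^{O(\tau)}G^2N(N+M\log N)$ arithmetic operations, respectively. The numbers involved have length polynomial in these bounds.*

### 4.2 Canonical ML Pipelines

A *pattern* $Q$ is a finite list of rules. Each rule is a nonempty finite set of relational atoms whose arguments are variables or constants. A rule describes a join, and the list describes a union. Relations may be repeated.

Substituting values for the variables of a rule gives a set of tuples, called a *ground rule*. It is a *match* if it is contained in the database.

A *pipeline over $Q$* sends each match through an arbitrary transformation that emits zero or more labeled rows. Each emitted row has that match as its only derivation. The transformation models filtering, projection, encoding and augmentation. The emitted rows and their order are part of the input.

**Bridges.** Let $a\ne b$ be values that are not constants of $Q$. A tuple is *left* if it contains $a$ but not $b$, and *right* if it contains $b$ but not $a$. It is *middle* if it contains both, and *neutral* if it contains neither.

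A *bridge* is a sequence of ground rules $e_0,\dots,e_k$, with $k\ge0$, such that $e_0$ contains a left tuple, $e_k$ contains a right tuple, and consecutive rules share a middle tuple.

Existence of a bridge does not depend on the choice of $a,b$. It is decidable by a finite search, because all other nonconstant values can be replaced by a single third value.

**Theorem 4.3 (dichotomy).** *Fix a pattern $Q$, an integer $K\ge1$ and a set of at least two labels.*

- *(a) If $Q$ has no bridge, its provenance graphs have bounded treewidth. For every tally utility, all values are computable exactly in polynomial time, and with total error $\varepsilon$ in deterministic time $\tilde O(N+M)$.*
- *(b) If $Q$ has a bridge, computing Shapley values for majority-vote accuracy is #P-hard under Turing reductions. Unless $\mathsf{FP}=\#\mathsf P$, no deterministic algorithm achieves error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

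**Map and fork pipelines** have the pattern $\{R(x)\}$, which has no bridge.

**One-to-many join pipelines** have the pattern $\{D(x),F(x,y)\}$, or a nested version such as $\{D(x),E(x,y),F(x,y,z)\}$. Feature columns are omitted. Two ground rules sharing a middle tuple agree on whether $a$ or $b$ occurs first. A left tuple requires $a$ to occur first and a right tuple requires $b$, so there is no bridge.

**Hard pipelines** include the star join with two dimension tables, $\{D(x),F(x,y),E(y)\}$, and the many-to-many join $\{R(x,y),R'(y,z)\}$. Both have bridges with $k=0$. The union of the tractable rules $\{D(x),F(x,y)\}$ and $\{F(x,y),E(y)\}$ has a bridge with $k=1$. Theorem 4.1 applies to all three.

### 4.3 Discussion

The next proposition explains the form of Theorem 4.2.

**Proposition 4.4.**

- *(a) Some pipelines with $w=3$ and $\tau=O(\log N)$ require ADDs of size $N^{\Omega(\log N)}$.*
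- *(b) If $K$ and $\mathcal Y$ are both part of the input, exact computation is #P-hard already for fork pipelines.*
- *(c) Writing all exact values as fractions can require $\Omega(N^2)$ bits, even for the identity pipeline with $K=1$.*

Thus Theorem 4.2 strictly enlarges the polynomial-time class of [1]. Its factor $G$ cannot be replaced by a polynomial in $K$ and $|\mathcal Y|$ unless $\mathsf{FP}=\#\mathsf P$. Near-linear time also requires some rounding of the output.

The results have three limits. The error in Theorem 4.1 is relative to $\psi_i$, which can be much larger than $|\varphi_i|$. The dichotomy assumes no deduplication, and its hard cases may become easier under key constraints or restricted feature maps. Finally, as in [1], global statistics used by feature encoders are held fixed across subsets.

## 5 Algorithm Framework

This section states the ingredients. The proofs are in Appendix A.

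### 5.1 One Sample for All Derivations

A particular derivation is rarely contained in a random set. As in the Karp–Luby estimator [13], we force it to be present and reweight. We do this for every derivation, using the same random set.

Let $d$ be a derivation of a row $t$, let $i\in e_d$, and put $V=S\cup e_d$. Define $I_{id}(S)=1$ if the following conditions hold, and $I_{id}(S)=0$ otherwise:

1. $t\in\mathrm{top}(V)$;
2. no derivation of $t$ preceding $d$ is contained in $V$;
3. $t$ is absent in $V-i$.

These conditions imply $n_i(V)\ge1$. Set

$$Y_{id}(S)=\begin{cases}\dfrac{U(V)-U(V-i)}{n_i(V)}&\text{if }I_{id}(S)=1,\\[4pt]0&\text{otherwise,}\end{cases}\qquad \hat g_i(p,S)=\sum_{d:\,i\in e_d}p^{|e_d|-1}Y_{id}(S).$$

Let $L=\lceil\log_2(2N)\rceil$ and $p_*=2^{-L}$. Put $J_k=(2^{-k-1},2^{-k}]$ for all $k\ge0$. The *strata* are $J_0,\dots,J_{L-1}$ and $J_*=[0,p_*]$.

> **Algorithm 1 (one trial).** For each stratum $J$, draw $p_J$ uniformly from $J$ and then $S_J\sim\mu_{p_J}$. For every $i$, return $X_i=\sum_J|J|\,\hat g_i(p_J,S_J)$.

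**Lemma 5.1.** *Let $q_{id}(p)=\mathbb E_{\mu_p}I_{id}$. Then*

$$\mathbb E_{\mu_p}\,\hat g_i(p,S)=g_i(p),\qquad h_i(p)=\sum_{d:\,i\in e_d}p^{|e_d|-1}q_{id}(p),\qquad \sum_i\psi_i\le Kw(1+\ln N).$$

**Lemma 5.2.** *$\mathbb E X_i=\varphi_i$ and $(\mathbb E X_i^2)^{1/2}\le 8^w\psi_i$.*

This is the central estimate. The corresponding bound for one random permutation is $\sqrt{\psi_i}$, while for fixed $K$ and $w$ the average activity is only $O(\log N/N)$.

**Lemma 5.3.** *Given $p$ and $S$, all numbers $\hat g_i(p,S)$ can be computed, to polylogarithmically many bits, in time $2^{O(w)}\tilde O(K(N+M))$.*

### 5.2 High Precision from Few Evaluations

The neighborhood of any set is supported by at most $c=\min\{N,Kw\}$ tuples. This makes the integrands in (1) smooth, whatever the structure of the provenance.

**Lemma 5.4.** *For every neighbor utility, $m\ge0$ and $p\in(0,1]$,*

$$|g_i^{(m)}(p)|\le m!\,\rho(p)^{m+1},\qquad \rho(p)=2\min\{c/p,\,N\}.$$

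As a result, $O(c\log N\log(N/\varepsilon))$ values of $p$ suffice, although the $g_i$ may have degree $N-1$. It remains to evaluate all $g_i$ at one point.

**Lemma 5.5.** *Let $\sigma=Gs$ in case (a) of Theorem 4.2, and $\sigma=2^{O(\tau)}G^2(N+M\log N)$ in case (b). Let $p\in(0,1)$ be a rational of length at most $\beta$. All $g_i(p)$ can be computed exactly with $O(\sigma)$ operations on rationals of length $\mathrm{poly}(\sigma,\beta)$. They can also be computed within $2^{-\beta}$ in time $\tilde O(\sigma)\,\mathrm{poly}(\beta)$.*

### 5.3 Special Case: Boolean Queries

Take a single row whose derivations are the matches of a Boolean query. Let $K=1$, and let $U$ indicate the presence of the row. Then $\psi_i=\varphi_i$, so Theorem 4.1 gives relative error.

**Corollary 5.6.** *For a fixed Boolean union of conjunctive queries with $M$ listed matches, the Shapley values of all $N$ tuples can be estimated within factors $1\pm\varepsilon$, with probability at least $1-\delta$, in time $\tilde O((N+M)/\varepsilon^2)$.*

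## 6 Related Work

**Valuing Data for Nearest Neighbors.** Jia et al. [2] introduced fast exact KNN valuation. Wang, Mittal and Jia [3] treated weighted hard-label classifiers. Lyu and Peng [4] obtained near-linear algorithms for weighted classification and regression, and Zhang et al. [5] treated Banzhaf values. These works do not consider joins. We do not improve their exact near-linear bounds, or the 1-NN map and fork bounds of [1]. The pipeline model and the use of ADDs for tallies come from [1], which also remarks, without a classification, that some pipelines are hard.

**Valuing Tuples in Queries.** Livshits et al. [7] proved a dichotomy for Boolean conjunctive queries without self-joins. Our reduction follows their strategy of padding an instance and solving a linear system. They also obtained a polynomial-time relative-error scheme by permutation sampling. Corollary 5.6 makes the time near-linear in the provenance for all tuples together.

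Deutch et al. [8] use knowledge compilation, and Standke and Kimelfeld [9] classify aggregates such as minima and quantiles. Bridges are modeled on the *inversions* studied by Jha and Suciu [22], which Amarilli et al. [23] related to bounded tree-depth. The criteria differ: the many-to-many join above is tractable as a Boolean query but has a bridge.

**Techniques.** Sampling Owen's integral appears in [15]. Lemma 5.2 uses the union-of-random-sets argument of Bollobás and Thomason [14]. Mohammadi et al. [16] give certified quadrature for product games. Lemma 5.4 replaces product structure by the property underlying stable sample compression [26], and resembles spectral bounds for small-width DNFs [17]. Computing all partial derivatives together is due to Baur and Strassen [18], and has been used for query attribution in [10]. Dynamic programming and path updates on balanced tree decompositions are standard.

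## 7 Conclusion

For every fixed positive relational query, all KNN Shapley values can be estimated to small total error in time near-linear in the provenance. For join–union patterns without deduplication, bridges determine whether high precision is tractable. When it is, it also takes near-linear time. The results are theoretical, and we have not evaluated an implementation.

## References

[1] B. Karlaš, D. Dao, M. Interlandi, B. Li, S. Schelter, W. Wu, C. Zhang. Data debugging with Shapley importance over end-to-end machine learning pipelines. arXiv:2204.11131, 2022.

[2] R. Jia et al. Efficient task-specific data valuation for nearest neighbor algorithms. *PVLDB*, 2019.

[3] J. T. Wang, P. Mittal, R. Jia. Efficient Data Shapley for weighted nearest neighbor algorithms. *AISTATS*, 2024.

[4] Z. Lyu, L. Peng. Exact and certified Data Shapley for weighted nearest neighbor regression. arXiv:2607.11956, 2026.

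[5] G. Zhang, L. Oettershagen, L. Wang, A. Gionis. Efficient Banzhaf-based data valuation for $k$-nearest neighbors classification. arXiv:2605.21033, 2026.

[6] A. Ghorbani, J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.

[7] E. Livshits, L. Bertossi, B. Kimelfeld, M. Sebag. The Shapley value of tuples in query answering. *LMCS*, 2021.

[8] D. Deutch, N. Frost, B. Kimelfeld, M. Monet. Computing the Shapley value of facts in query answering. *SIGMOD*, 2022.

[9] C. Standke, B. Kimelfeld. Tractability frontiers of the Shapley value for aggregate conjunctive queries. arXiv:2509.13565, 2025.

[10] O. Abramovich et al. Advancing fact attribution for query answering: Aggregate queries and novel algorithms. arXiv:2506.16923, 2025.

[11] T. Green, G. Karvounarakis, V. Tannen. Provenance semirings. *PODS*, 2007.

[12] G. Owen. Multilinear extensions of games. *Management Science*, 1972.

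[13] R. Karp, M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. *FOCS*, 1983.

[14] B. Bollobás, A. Thomason. Threshold functions. *Combinatorica*, 1987.

[15] R. Okhrati, A. Lipani. A multilinear sampling algorithm to estimate Shapley values. *ICPR*, 2020.

[16] M. Mohammadi, G. Reznikov, P. Sinitcyn, K. Muandet, S. L. Chau. QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870, 2026.

[17] Y. Mansour. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *JCSS*, 1995.

[18] W. Baur, V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 1983.

[19] T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. *FOCS*, 2021.

[20] H. Bodlaender, T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.*, 1998.

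[21] I. Razgon. On OBDDs for CNFs of bounded treewidth. arXiv:1308.3829.

[22] A. Jha, D. Suciu. Knowledge compilation meets database theory: Compiling queries to decision diagrams. *ICDT*, 2011.

[23] A. Amarilli, P. Bourhis, P. Senellart. Tractable lineages on treelike instances: Limits and extensions. *PODS*, 2016.

[24] A. Bulatov, M. Grohe. The complexity of partition functions. *Theoretical Computer Science*, 2005.

[25] L. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.*, 1979.

[26] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

## A Proofs and Details

We use the following observation repeatedly.

> **(∗)** Let $S'\subseteq S$. A row of $\mathrm{top}(S)$ belongs to $\mathrm{top}(S')$ exactly when it is present in $S'$. If all rows of $\mathrm{top}(S)$ are present in $S'$, then $\mathrm{top}(S')=\mathrm{top}(S)$.

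The first claim holds because deleting tuples cannot increase the number of present rows preceding a given row. The second follows from the first and $|\mathrm{top}(S')|\le|\mathrm{top}(S)|$.

### A.1 Proof of Lemma 5.1

By (∗), $n_i(S)$ counts the rows of $\mathrm{top}(S+i)$ that are absent in $S-i$. Each such row has a unique first derivation contained in $S+i$, and this derivation contains $i$. If $i\in e_d\subseteq S+i$, then $S\cup e_d=S+i$. Therefore

$$\sum_{d:\,i\in e_d}\mathbf 1\{e_d\subseteq S+i\}\,I_{id}(S)=n_i(S),$$

and consequently

$$\sum_{d:\,i\in e_d}\mathbf 1\{e_d\subseteq S+i\}\,Y_{id}(S)=U(S+i)-U(S-i).$$

When $n_i(S)=0$, both sides of the second identity vanish by (∗).

The event $e_d\subseteq S+i$ has probability $p^{|e_d|-1}$. It is independent of $I_{id}$ and $Y_{id}$, which depend only on $S\setminus e_d$. Taking expectations proves the first two claims.

Since $n_i(S)$ does not depend on whether $i\in S$,

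$$p\sum_i h_i(p)=\mathbb E\sum_{i\in S}n_i(S).$$

For each row of $\mathrm{top}(S)$, at most $w$ single-tuple deletions make it absent. Thus the sum on the right is at most $Kw$, and it is zero for $S=\emptyset$. Hence

$$\sum_i\psi_i\le Kw\int_0^1\frac{1-(1-p)^N}{p}\,dp=Kw\sum_{j=1}^N\frac1j\le Kw(1+\ln N).\qquad\blacksquare$$

### A.2 Proof of Lemma 5.2

Unbiasedness follows from Lemma 5.1 and (1).

The row of $d$ is always present in $S\cup e_d$. So condition 1 says that fewer than $K$ earlier rows are present. All three conditions therefore survive deletions from $S$. It follows that $I_{id}$ is nonincreasing in $S$, and that $q_{id}$ is nonincreasing in $p$.

Let $r\le p/2$, and let $S_1,S_2\sim\mu_r$ be independent. Their union has distribution $\mu_{2r-r^2}$, and $2r-r^2\le p$. Thus

$$q_{id}(p)\le\mathbb E\,I_{id}(S_1\cup S_2)\le\mathbb E\,[I_{id}(S_1)I_{id}(S_2)]=q_{id}(r)^2.\tag{2}$$

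Write $\|\cdot\|$ for the $L^2$ norm of a random variable.

**The strata $J_k$.** If $p\in J_k$ and $r\in J_{k+2}$, then $2r\le p\le8r$. We have $|Y_{id}|\le I_{id}$. The triangle inequality, (2) and Lemma 5.1 give

$$\|\hat g_i(p,S)\|\le\sum_{d:\,i\in e_d}p^{|e_d|-1}\sqrt{q_{id}(p)}\le 8^{w-1}\sum_{d:\,i\in e_d}r^{|e_d|-1}q_{id}(r)=8^{w-1}h_i(r).$$

Average over $r\in J_{k+2}$ and use $|J_k|=4|J_{k+2}|$. Uniformly for $p\in J_k$,

$$|J_k|\,\|\hat g_i(p,S)\|\le\frac{8^w}{2}\int_{J_{k+2}}h_i(r)\,dr.$$

The intervals $J_{k+2}$ are disjoint, so these strata contribute at most $8^w\psi_i/2$ to $\|X_i\|$.

**The stratum $J_*$.** For $r\le p_*\le1/(2N)$, a set drawn from $\mu_r$ is empty with probability at least $1/2$. Hence $q_{id}(r)\ge I_{id}(\emptyset)/2$. Integrating $h_i$ over $J_*$ gives

$$\psi_i\ge\frac1{2w}\sum_{d:\,i\in e_d}p_*^{|e_d|}I_{id}(\emptyset).\tag{3}$$

Since $|Y_{id}(S)|\le I_{id}(\emptyset)$, we obtain $p_*|\hat g_i(p,S)|\le2w\psi_i$ for every $p\in J_*$ and every $S$.

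Altogether, $\|X_i\|\le(8^w/2+2w)\psi_i\le8^w\psi_i$. ∎

### A.3 Proof of Lemma 5.3

Let $\mathcal B$ be a set of derivations. Take the first $K$ rows represented in $\mathcal B$, or all of them if there are fewer. Let $\mathrm{head}(\mathcal B)$ contain the first derivation in $\mathcal B$ of each of these rows.

If $\mathrm{head}(\mathcal B)\subseteq\mathcal B'\subseteq\mathcal B$, then $\mathcal B'$ and $\mathcal B$ have the same head. Moreover, an element of the head of a union belongs to the head of each part containing it. So the head of a union is the head of the union of the parts' heads.

Given $S$, partition the derivations into buckets according to the key $e_d\setminus S$. Keep each bucket in row order, and store the buckets in a search tree. Write $\mathcal B^{-i}$ for the derivations in a bucket $\mathcal B$ that avoid $i$.

For each bucket, store $\mathrm{head}(\mathcal B)$. At most $Kw$ tuples $i$ occur in this head. For each of them, scan the bucket and store $\mathrm{head}(\mathcal B^{-i})$. For every other $i$, we have $\mathrm{head}(\mathcal B^{-i})=\mathrm{head}(\mathcal B)$. This preprocessing takes $w^{O(1)}\tilde O(K(N+M))$ time.

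Now fix $d$ and $i\in e_d$. The derivations contained in $V=S\cup e_d$ form the union of the at most $2^w$ buckets whose keys are subsets of $e_d$. Those contained in $V-i$ form the union of the corresponding sets $\mathcal B^{-i}$. Merging stored heads gives the heads of both unions in time $2^{O(w)}\tilde O(K)$.

These heads determine $\mathrm{top}(V)$ and $\mathrm{top}(V-i)$. By (∗), $I_{id}(S)=1$ exactly when $d$ is in the first head and its row is not in $\mathrm{top}(V-i)$. Two evaluations of $u$ then give $Y_{id}(S)$. There are at most $wM$ pairs $(i,d)$. ∎

### A.4 Proof of Theorem 4.1

Average $\lceil16\cdot64^w/\varepsilon^2\rceil$ independent trials. By Lemma 5.2 and Chebyshev's inequality, coordinate $i$ is within $\varepsilon\psi_i/2$ of its mean with probability at least $3/4$. Take the coordinatewise median of $O(\log(N/\delta))$ independent averages. By Hoeffding's inequality and a union bound, all coordinates meet this bound with probability at least $1-\delta$. Lemma 5.3 gives the running time.

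It remains to account for finite precision. If $I_{id}(\emptyset)=0$ for all $d$, then $X_i=\varphi_i=\psi_i=0$. Otherwise, (3) gives $\psi_i\ge p_*^w/(2w)$.

Divide each stratum into $2^\beta$ equal parts, and draw $p_J$ uniformly from their right endpoints. The bounds in A.2 are uniform in $p$, so they remain valid. Each $g_i$ is the expectation under $\mu_p$ of a function with values in $[-1,1]$, so $|g_i'|\le2N$. The bias is therefore at most $2N2^{-\beta}$.

With $\beta=O(w\log N+\log(M/\varepsilon))$, and the same order of precision in the arithmetic, bias and rounding together are at most $\varepsilon\psi_i/2$.

For the statement about total error, replace $\varepsilon$ by $\varepsilon/(Kw(1+\ln N))$ and apply Lemma 5.1. ∎

### A.5 Proof of Lemma 5.4

For each row of $\mathrm{top}(S)$, choose a derivation contained in $S$. Let $B(S)$ be the union of their tuple sets. Then $|B(S)|\le c$. By (∗), deleting any set of tuples outside $B(S)$ leaves $U(S)$ unchanged.

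For $R\subseteq A$, define

$$\nabla_RU(S)=\sum_{T\subseteq R}(-1)^{|T|}U(S\setminus T),\qquad \Lambda_m=\max_S\sum_{|R|=m}|\nabla_RU(S)|.$$

If $R$ is nonempty and disjoint from $B(S)$, then $\nabla_RU(S)=0$. If $i\in R$, then

$$\nabla_RU(S)=\nabla_{R-i}U(S)-\nabla_{R-i}U(S-i).$$

Summing over $i\in B(S)$ and $R\ni i$ gives $\Lambda_m\le2c\Lambda_{m-1}$. Since $\Lambda_0\le1$, we have $\Lambda_m\le(2c)^m$.

Let $F$ be the multilinear extension of $U$, and let $\partial_RF$ be its mixed derivative in the coordinates $R$. Then

$$\partial_RF(p,\dots,p)=\mathbb E_{\mu_p}\nabla_RU(S\cup R)=p^{-|R|}\,\mathbb E_{\mu_p}\nabla_RU(S).$$

The last equality holds because $\nabla_RU(S)=0$ unless $R\subseteq S$. Hence $\sum_{|R|=m}|\partial_RF|\le(2c/p)^m$. This sum is also at most $(2N)^m$, since each term is at most $2^m$.

Finally, $g_i(p)=\partial_iF(p,\dots,p)$. Multilinearity and the chain rule give

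$$g_i^{(m)}(p)=m!\sum_{R\ni i,\ |R|=m+1}\partial_RF(p,\dots,p),$$

which proves the bound. ∎

### A.6 Proof of Lemma 5.5

**Reduction to prefix tallies.** Let $\chi_j(S)$ indicate the presence of $t_j$. Let $\gamma_j(S)$ be the tally of the present rows preceding $t_j$. For tallies $\gamma$ with total below $K$, define

$$P_{j,\gamma}(x,\bar x)=\sum_{S:\ \chi_j(S)=1,\ \gamma_j(S)=\gamma}\ \prod_{i\in S}x_i\prod_{i\notin S}\bar x_i.$$

Writing $\mathbf 1_y$ for the unit tally of label $y$, put

$$F^+=\sum_{j,\gamma}u(\gamma+\mathbf 1_{y_j})P_{j,\gamma},\qquad F^-=\sum_{j,\gamma}u(\gamma)P_{j,\gamma}.$$

In either polynomial, the coefficient of the monomial for $S$ is a sum over the rows of $\mathrm{top}(S)$, so it lies in $[0,K]$. The difference of the two coefficients telescopes to $U(S)-u(0)$. Therefore

$$g_i(p)=(\partial_{x_i}-\partial_{\bar x_i})(F^+-F^-)\quad\text{at }x=(p,\dots,p),\ \bar x=(1-p,\dots,1-p).\tag{4}$$

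Each of the four derivatives in (4) is an average of coefficients, so it also lies in $[0,K]$.

We build circuits of size $O(\sigma)$ for $F^\pm$, using binary additions, binary multiplications and constants in $[0,1]$. Define the *formal degree* to be $1$ at every leaf, including constants. At a sum it is the maximum of the input degrees, and at a product it is their sum. Our circuits have formal degree $O(N)$.

A tally with total at most $K$ has at most $\min\{K,|\mathcal Y|\}\le\log_2G$ nonzero entries. Thus indexing tallies costs only polylogarithmic factors.

**Case (a).** Let a diagram node $n$ test tuple $i$, with children $n_0,n_1$ and increments $\eta_0,\eta_1$. For each of the $G$ tallies, set

$$f_\gamma(n)=\bar x_i f_{\gamma-\eta_0}(n_0)+x_i f_{\gamma-\eta_1}(n_1).$$

A term is zero if its increment is infinite or its index has a negative entry. At the sink, $f_\gamma=\mathbf 1\{\gamma=0\}$. By induction, $f_\gamma(n)$ sums the monomials of the paths from $n$ with value $\gamma$. So $P_{j,\gamma}$ equals $f_{\gamma+\mathbf 1_{y_j}}$ at the root of the diagram for $t_j$. The total size is $O(Gs)$.

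**Case (b).** A tree decomposition of width at most $2\tau+1$ can be found in time $2^{O(\tau)}N$ [19]. A decomposition of width $k$ can be converted, in time $k^{O(1)}\tilde O(N)$, into a rooted binary one with width at most $3k+2$, depth $O(\log N)$ and $O(N)$ nodes [20]. Apply both results, and let $A_v$ be the bag at node $v$.

Assign each tuple to the highest node containing it. The tuples of a row form a clique, so some bag contains them all. The deepest of their assigned nodes has this property. Assign the row to that node.

We work with polynomials in variables $(z_y)_{y\in\mathcal Y}$, discarding terms of total $z$-degree at least $K$. Adding or multiplying two such polynomials takes $O(G^2)$ gates.

For $\alpha\subseteq A_v$, maintain a local factor $\lambda_v(\alpha)$, initially $1$, and the table

$$T_v(\alpha)=\lambda_v(\alpha)\,\omega_v(\alpha)\prod_{v'\text{ child of }v}\ \sum_{\substack{\alpha'\subseteq A_{v'}\\ \alpha'\cap A_v=\alpha\cap A_{v'}}}T_{v'}(\alpha').$$

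Here $\omega_v(\alpha)$ is a product over the tuples $i$ assigned to $v$, with factor $x_i$ if $i\in\alpha$ and $\bar x_i$ otherwise. Consistent choices of subsets of the bags correspond bijectively to subsets of $A$. Hence

$$\sum_\alpha T_{\rm root}(\alpha)=\sum_S\ \prod_{i\in S}x_i\prod_{i\notin S}\bar x_i\ \prod_v\lambda_v(S\cap A_v).\tag{5}$$

Process the rows in order. The invariant before row $t_j$ is $\prod_v\lambda_v(S\cap A_v)=z^{\gamma_j(S)}$. If $t_j$ is assigned to $v$, perform two updates.

1. Temporarily multiply each $\lambda_v(\alpha)$ by $\chi_j(\alpha)$. The coefficient of $z^\gamma$ in (5) is now $P_{j,\gamma}$.
2. Restore $\lambda_v(\alpha)$ and multiply it by $z_{y_j}^{\chi_j(\alpha)}$. This establishes the invariant for the next row.

An update changes only the tables on the path from $v$ to the root. Creating fresh gates for these tables costs $2^{O(\tau)}G^2\log N$, so the total size is $O(\sigma)$. Each local factor is zero or a monomial known at construction time, and enters the circuit as constants. The formal degree therefore stays $O(N)$.

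**Differentiation.** Reverse-mode differentiation [18] gives a circuit of size $O(\sigma)$ for all partial derivatives of $F^\pm$, again without subtraction. Suppose the original output has formal degree $D$. By backward induction, its derivative with respect to a gate of formal degree $k$ has formal degree at most $D-k+1$. The new circuit thus has formal degree $O(N)$.

**Precision.** Let $\Delta$ be a common denominator of the leaves. A gate of formal degree $k$ and depth $l$ has a value that is a multiple of $\Delta^{-k}$ and is at most $2^{kl}$. This proves the claim about exact arithmetic. It also shows that floating-point exponents need only logarithmically many bits.

Now use floating-point arithmetic with relative rounding error $\eta$. All values are nonnegative. By induction, the same gate is computed within a factor between $(1-\eta)^{k(l+1)}$ and $(1+\eta)^{k(l+1)}$. The derivatives in (4) are at most $K$, so $O(\beta+\log(KN\sigma))$ mantissa bits suffice. ∎

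### A.7 Proof of Theorem 4.2

Split $J_*$ into two equal pieces, and each of $J_0,\dots,J_{L-1}$ into $4c$ equal pieces. On a piece of length $\ell$, we have $\ell\rho(p)\le1/2$ throughout.

On each piece, interpolate $g_i$ at the $m$ interior points that divide it into $m+1$ equal parts, and integrate the interpolant. By Lagrange's remainder formula and Lemma 5.4, the error on that piece is at most

$$\ell^{m+1}\,\frac{\sup|g_i^{(m)}|}{m!}\le2^{-m-1}.$$

Summed over pieces and tuples, the error is at most $N(4cL+2)2^{-m-1}$. This is at most $\varepsilon/2$ for some $m=O(\log(N/\varepsilon))$.

The quadrature weights are rational and are computable in time polynomial in $m$. They have absolute value at most $(m+1)^m$, because each factor of a Lagrange basis polynomial is at most $m+1$ in absolute value on its piece.

Apply Lemma 5.5 at the $(4cL+2)m$ nodes with $\beta=O(m\log m)$. A suitable constant makes the remaining total error at most $\varepsilon/2$. The time is $\tilde O(c\sigma)$. In case (b), $c\le K(\tau+1)$.

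For exact values, use $\deg g_i<N$. The interpolatory rule on the nodes $j/(N+1)$, $1\le j\le N$, is then exact. Its weights take $O(N^2)$ operations, and the evaluations take $O(N\sigma)$. ∎

### A.8 Proof of Theorem 4.3(a)

For a tuple $f$, let $\mathrm{val}(f)$ be the set of its values that are not constants of $Q$. We claim that every nonempty connected vertex set $\mathcal C$ of the provenance graph has a *least* tuple, meaning one whose value set is contained in that of every other member.

We use induction on $|\mathcal C|$. The case $|\mathcal C|=1$ is trivial. Otherwise, let $f\ne f'$ be leaves of a spanning tree of $\mathcal C$. The sets $\mathcal C-f$ and $\mathcal C-f'$ are connected, so they have least tuples $g$ and $g'$. If $\mathrm{val}(g)\subseteq\mathrm{val}(f)$ or $\mathrm{val}(g')\subseteq\mathrm{val}(f')$, we are done.

If neither holds, choose $a\in\mathrm{val}(g)\setminus\mathrm{val}(f)$ and $b\in\mathrm{val}(g')\setminus\mathrm{val}(f')$. Then $a$ occurs in all members of $\mathcal C$ except $f$, and $b$ occurs in all except $f'$. Thus $a\ne b$, the tuple $f'$ is left, $f$ is right, and all other members are middle. Each edge of a simple path from $f'$ to $f$ in $\mathcal C$ lies in a ground rule. These rules form a bridge, a contradiction.

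Now build a rooted forest. In each component, choose a least tuple as the root, delete it, and recurse on the remaining components. Every edge of the provenance graph joins an ancestor to a descendant.

The ancestors of a tuple $f$ use only values from $\mathrm{val}(f)$ and constants of $Q$. The number of such tuples is bounded in terms of $Q$. Taking each tuple together with its ancestors as a bag gives a tree decomposition of bounded width. Theorem 4.2(b) completes the proof. ∎

### A.9 Proof of Theorem 4.3(b)

We use the following case of the Bulatov–Grohe theorem [24]. *For a fixed symmetric matrix $W$ with positive rational entries and rank at least two, it is #P-hard to compute*

$$\hom(H_0,W)=\sum_{\xi}\ \prod_{vv'\in E(H_0)}W_{\xi(v),\xi(v')}$$

*for a given multigraph $H_0$. Here $\xi$ ranges over all maps from $V(H_0)$ to the indices of $W$.*

We also need an interpolation lemma.

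**Lemma A.1.** *Let $\kappa,\theta$ be fixed rational polynomials, with $\kappa>0$ on $(0,1)$ and $\theta$ strictly monotone on $[0,1]$. A rational polynomial $\Phi$ of degree at most $n$ can be recovered in polynomial time from the numbers $\int_0^1\kappa\,\theta^m\,\Phi\,dp$ for $0\le m\le n$.*

*Proof.* These numbers give a square linear system for the coefficients of $\Phi$, with entries computable in polynomial time. Suppose a nonzero $\Phi$ lies in its kernel. Let $p_1,\dots,p_r$ be its sign changes in $(0,1)$, so $r\le n$. The product $\Pi=\prod_l(\theta-\theta(p_l))$ is a linear combination of $1,\theta,\dots,\theta^n$, which gives $\int_0^1\kappa\Pi\Phi=0$. But $\kappa\Pi\Phi$ is a nonzero polynomial that does not change sign on $(0,1)$. This is a contradiction. ∎

**Step 1: Avoidance games.** Let $\mathcal H$ be a finite family of ground rules, and use its union as the database. Let each member of $\mathcal H$ emit $K$ rows, and let all other matches emit none.

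Let $u_0$ be the utility of an empty neighborhood. Give all rows the same label, either correct or incorrect, so that the utility $u_1\in\{0,1\}$ of a full neighborhood differs from $u_0$. Then

$$U(S)=u_1+(u_0-u_1)\,\mathbf 1\{S\text{ contains no member of }\mathcal H\}.$$

An oracle for our problem thus gives the Shapley values of this indicator, which we call the *avoidance game*.

**Step 2: The edge gadget.** Fix a shortest bridge $e_0,\dots,e_k$. By minimality, only $e_0$ contains left tuples, only $e_k$ contains right tuples, and nonconsecutive rules share no middle tuple. Define the following sets:

- $Z$ is the set of neutral tuples in the bridge.
- $B_0$ is the set of left tuples, and $B_{k+1}$ is the set of right tuples.
- $B_j$, for $1\le j\le k$, is the set of middle tuples in $e_{j-1}\cap e_j$.
- $C_j$ is the set of middle tuples that occur only in $e_j$.

These sets are pairwise disjoint, every $B_j$ is nonempty, and

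$$e_j\setminus Z=B_j\cup C_j\cup B_{j+1}.$$

Let $H$ be a simple bipartite graph without isolated vertices. Give each left vertex $x$ a fresh value $a_x$, and each right vertex $y$ a fresh value $b_y$. For every edge $xy$, copy the bridge with $a$ replaced by $a_x$ and $b$ by $b_y$. The copies are ground rules, since $a$ and $b$ are not constants of $Q$. Call the resulting family $\mathcal H(H)$.

All copies share $Z$. There is one copy of $B_0$ for each left vertex and one copy of $B_{k+1}$ for each right vertex. We call these the *vertex blocks*. Every other tuple belongs to a single edge.

Let $\Phi_H(p)$ be the probability that $S\sim\mu_p$ contains no member of $\mathcal H(H)$, conditioned on $Z\subseteq S$. It is a polynomial of degree $O(|E(H)|)$.

**Step 3: Recovering $\Phi_H$.** Add $m+1$ new isolated edges to $H$. Let $i$ be the copy of a fixed tuple of $B_0$ on one of them. Query the Shapley value of $i$ in the avoidance game, and split the integral (1) according to $Z'=S\cap Z$. There are only constantly many choices of $Z'$.

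Suppose $Z'\ne Z$. Then, for some $j$, no copy of $e_j$ can be contained in $S$. Remove all rules meeting $Z\setminus Z'$, and delete $Z$ from the others. Every edge gadget is now cut. Each component of the remaining provenance graph meets at most one vertex block, and deleting that block leaves components of bounded size. So the treewidth is bounded.

The conditioned game is a tally utility with $K=1$. Lemma 5.5 and interpolation give its integrand in polynomial time. We multiply this by $p^{|Z'|}(1-p)^{|Z\setminus Z'|}$, integrate, and subtract the result from the oracle's answer.

For $Z'=Z$, distinct components of the bipartite graph are independent. The remaining contribution is therefore

$$-\int_0^1p^{|Z|}\pi(p)\,\theta(p)^m\,\Phi_H(p)\,dp.$$

Here $\theta$ is the avoidance probability for a single gadget, and $\pi$ is the probability that $i$ is pivotal in its gadget, both given $Z\subseteq S$.

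The polynomial $\theta$ is nonincreasing, with $\theta(0)=1$ and $\theta(1)=0$, so it is strictly decreasing. The set $(e_0\setminus Z)-i$ contains no $e_j\setminus Z$, while adding $i$ completes $e_0\setminus Z$. Hence $\pi>0$ on $(0,1)$. Lemma A.1 now recovers $\Phi_H$ from polynomially many queries.

**Step 4: Hardness of $\Phi_H(1/2)$.** Give a copy of $B_j$ state $1$ if it is contained in $S$, and state $0$ otherwise. Define

$$D_j=\begin{pmatrix}1-2^{-|B_j|}&0\\0&2^{-|B_j|}\end{pmatrix},\qquad E_j=\begin{pmatrix}1&1\\1&1-2^{-|C_j|}\end{pmatrix},\qquad T=E_0D_1E_1\cdots D_kE_k.$$

At $p=1/2$, the entries of $T$ are the avoidance probabilities of a gadget given the states of its two vertex blocks. The matrix $T$ is nonnegative, and its column for state $0$ is positive. It is nonsingular because every $D_j$ is, and $\det E_j=-2^{-|C_j|}\ne0$.

Let $H_0$ be a multigraph. Isolated vertices contribute only a known factor, so assume there are none. Form $H$ by replacing every edge with a path of length four, placing the original vertices on the left. The graph $H$ is simple and bipartite.

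Summing over the states of the three inner vertices of a path gives the matrix

$$W'=(TD_{k+1}T^{\mathsf T})\,D_0\,(TD_{k+1}T^{\mathsf T}).$$

It is symmetric and nonsingular, and its entries are positive. Form $W$ by replacing its index $0$ with $2^{|B_0|}-1$ identical indices. Then $W$ is a fixed positive symmetric matrix of rank two, and

$$\Phi_H(1/2)=2^{-|B_0|\,|V(H_0)|}\hom(H_0,W).$$

This proves #P-hardness.

Finally, Shapley values of an avoidance game are multiples of $1/N!$. An approximation with error below $|u_0-u_1|/(2\,N!)$ determines them exactly. This proves the statement about $\log(1/\varepsilon)$. ∎

### A.10 Proof of Proposition 4.4

**(a)** Razgon [21, Lemma 1 and Theorem 1] constructs monotone 3-CNFs with $2^{\Theta(r)}$ variables and primal treewidth at most $2r-1$, whose ordered binary decision diagrams have at least $2^{r^2/2}$ nodes.

Use the variable set of each clause as the derivation of a row. Add a last row that depends on one fresh tuple, and give all rows the same label. With the fresh tuple present, the ADD of the last row has value $1$ exactly when no other row is present.

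Track whether the running sum is $0$, $1$ or larger. This turns the ADD into an ordered binary decision diagram for that event, with a constant-factor increase in size. Complementing the variables gives a diagram for the CNF. So the ADD has size $2^{\Omega(r^2)}=N^{\Omega(\log N)}$.

**(b)** Given a simple graph $H$, use its vertices as incorrect labels. For each edge $vv'$, create a tuple that emits two rows labeled $v$ and two labeled $v'$. Add a tuple $i$ that emits three rows with the correct label. Let $K$ be the total number of rows.

For nonempty $S$, the vote is correct exactly when $i\in S$ and the edges in $S$ form a matching. Let $\Phi(p)$ be the probability that a $p$-random set of edges is a matching. Then $\varphi_i=\int_0^1\Phi\,dp-u_0/N$, where $u_0$ is the utility of an empty neighborhood.

Adding $m$ disjoint two-edge paths multiplies $\Phi$ by $(1-p^2)^m$. Lemma A.1 therefore recovers $2^{|E(H)|}\Phi(1/2)$, the number of matchings of $H$. Computing this number is #P-hard [25].

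**(c)** Let the rows be alternately correct and incorrect, and let $u_0=0$. The 1-NN recursion of [2] gives $\varphi_N\in\{0,1/N\}$ and $\varphi_j-\varphi_{j+1}=\pm1/j$.

Fix $i\le N/2$. Each prime strictly between $N/2$ and $N$ divides the denominator of exactly one term in

$$\varphi_i=\varphi_N+\sum_{j=i}^{N-1}\pm\frac1j.$$

It therefore divides the reduced denominator of $\varphi_i$. By the prime number theorem, the product of these primes is $2^{\Omega(N)}$. Thus $\lfloor N/2\rfloor$ values require $\Omega(N)$ bits each. ∎
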